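# A short proof that incremental tree building is absolute fast converging

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** The incremental tree building method (INC) of Zhang, Rao and Warnow adds taxa one at a time and places each by a vote among quartets of diameter at most $8q_0$, where $q_0$ is the largest weight in a minimum spanning tree of the estimated distances. Their main theorem says that INC is absolute fast converging (AFC) under the Cavender–Farris–Neyman (CFN) model and needs $O(n^2)$ time and space for $n$ taxa once the distances are known.

**Results:** We give a short, self-contained proof of this theorem. The combinatorial part is one observation about the paths that spanning tree edges trace in the model tree. The probabilistic part is one application of Hoeffding's inequality, followed by an identity. The proof allows any constant $c\ge3$ in place of 8, and a four-taxon example shows that no smaller constant works. It also covers the constrained variant INC-NJ and the generalized time reversible (GTR) model with a fixed stationary distribution.

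**Keywords:** Phylogeny estimation, Absolute fast convergence, Short quartets, Minimum spanning trees

## Introduction

Evolutionary distances are estimated well for closely related taxa and poorly for distant ones. A distance-based method that is to recover a large tree from short sequences therefore has to work from the small distances. Erdős et al. [1, 2] showed that these suffice: with fixed lower and upper bounds on the edge weights, sequences of polynomial length determine the tree with high probability. Methods with this guarantee are called absolute fast converging [3]. Csűrös [4] and King et al. [5] gave such methods with quadratic running time, and later work treated trees with edges too deep or too short to be recovered [6–8].

Zhang, Rao and Warnow [9] introduced INC, a quadratic-time method that can also merge trees computed on disjoint sets of taxa. Theirs is the only proof we know that INC is AFC. It begins with a deterministic theorem that has two hypotheses: small distances are accurate, and $q_0$ is not too small. Accuracy is then established in two cases. If the true distance is below the threshold $q$, two tail estimates control the error. If the estimated distance is below $q$, a third tail estimate puts the true distance below $2q+1$, and the first case is applied again at that larger scale. Finally, $q_0$ is bounded from above and from below.

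The purpose of this paper is to prove the same theorem, for the same algorithm, with less work. We keep the induction on insertions from [9] and make two simplifications. First, we measure quartets using only *proper* subpaths of the paths traced by the spanning tree. The edge that such a subpath omits outweighs the estimation error, so no lower bound on $q_0$ is needed, and the optimal constant 3 comes out directly. Second, we apply concentration before taking logarithms. An identity that is symmetric in the true and estimated distances then replaces the case distinction and the change of scale.

The proof of the main theorem (Theorem 5) quotes only Hoeffding's inequality and the running time of Prim's algorithm. The material after it concerns sharpness and extensions.

## Background material

### Absolute fast convergence under the CFN model

A CFN model tree is a rooted binary tree $T$ on $n\ge4$ taxa with a probability $p(e)\in(0,1/2)$ on each edge. A site takes a uniformly random value in $\{-1,1\}$ at the root and changes sign along each edge $e$ independently with probability $p(e)$. We observe $k$ independent sites at the leaves. The weight of $e$ is $w(e)=-\frac12\ln(1-2p(e))$, and $D$ is the resulting path metric. The class $CFN_{f,g}$ consists of the model trees with all weights in $[f,g]$. Recovering $T$ means recovering its unrooted topology.

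**Definition 1** A method is *absolute fast converging* under the CFN model if for every $0<f\le g$ and $\epsilon>0$ there is a polynomial $P$ with the following property. For every $n$-taxon tree in $CFN_{f,g}$, the method recovers the tree from $k\ge P(n)$ sites with probability at least $1-\epsilon$.

Let $H_{ij}$ be the fraction of sites at which taxa $i$ and $j$ differ. The estimated distance is $d_{ij}=-\frac12\ln(1-2H_{ij})$, with $d_{ij}=\infty$ if $H_{ij}\ge1/2$. The quantity $1-2H_{ij}$ is the average over sites of the product of the values at $i$ and $j$. Its expectation is the product of $1-2p(e)$ along the path from $i$ to $j$, which is $e^{-2D_{ij}}$.

### Distances and quartets

For a set $X$ of taxa, $T|X$ denotes the subtree of $T$ spanning $X$, with nodes of degree two suppressed. Each of its edges is a path of $T$ and has the length of that path. The *threshold graph* $TG(d,L)$ joins taxa $i$ and $j$ when $d_{ij}\le L$. The *Four Point Method* resolves four taxa by choosing the pairing $ab|yz$ that minimizes $d_{ab}+d_{yz}$.

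**Definition 2** Given $f>0$, the matrix $d$ is *accurate up to $Q$* if $|d_{ij}-D_{ij}|<f/2$ whenever $\min(d_{ij},D_{ij})\le Q$.

This is the distorted metric condition of [5, 6], written $\epsilon(Q)<f/2$ in [9].

## Incremental tree-building (INC)

We describe the algorithm with a constant $c>0$ and call it $\mathrm{INC}_c$. The method of [9] is $\mathrm{INC}_8$.

### The insertion ordering

Compute a minimum spanning tree $S$ of the complete graph on the taxa with weights $d$. Let $q_0$ be the largest weight in $S$, and put $q=cq_0$. Order the taxa by a breadth-first or depth-first search from a leaf of $S$. We use only the fact that every initial segment of this ordering is connected in $S$.

### Growing the tree

The tree $t$ starts as the star on the first three taxa. Deleting an internal node $u$ of $t$ leaves three components. Each of them, together with the edge joining it to $u$, is a *branch* at $u$.

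**Definition 3** A *representative* of a branch at $u$ is a taxon in that branch that is adjacent in $S$ to a taxon in another branch at $u$.

Every branch has a representative, because the taxa of $t$ are connected in $S$. Each internal node $u$ holds representatives $u_1,u_2,u_3$ of its branches. The next taxon $x$ is inserted as follows.

- The query at $u$ is *valid* if all $d$-distances among $x,u_1,u_2,u_3$ are at most $q$.
- Each valid query is resolved by the Four Point Method. If $x$ is paired with $u_i$, every edge in the branch of $u_i$ gets one vote.
- An edge with the most votes is subdivided, and $x$ is attached to the new node. Ties are broken uniformly at random.

## Theoretical properties of INC under the CFN model

**Theorem 1** *Suppose that every edge of the binary tree $T$ has weight at least $f$, that $c\ge3$, and that $d$ is accurate up to $q=cq_0$. Then $\mathrm{INC}_c$ returns $T$, however the representatives are chosen.*

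*Proof* Put $r=q_0-f/2$. Call the path in $T$ between the ends of an edge of $S$ a *link*. A link has length less than $q_0+f/2$, and omitting an edge removes at least $f$. Hence

$$\text{every proper subpath of a link has length less than } r. \tag{1}$$

This applies to every edge of $T|Y$ when $Y$ is connected in $S$ and $|Y|\ge3$. Indeed, such an edge splits $Y$ into two parts, and some edge of $S$ joins them. So the edge lies on a link, and it is not the whole link because one of its ends is internal.

Assume inductively that $t=T|X$, as is true when $|X|=3$, and let $x$ be the next taxon. The tree $T|(X\cup\{x\})$ arises from $t$ by subdividing an edge $e$ with a node $z$ and attaching $x$ to $z$. We must show that $e$ wins the vote.

*Every valid query votes for $e$.* Under $D$, the sum for the true pairing of a quartet is smaller than the other two sums by twice the length of the middle path, hence by at least $2f$. For a valid query, passing to $d$ changes each sum by less than $f$. So the query finds the true pairing, which pairs $x$ with the representative of the branch containing $e$.

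*The query at each internal endpoint $u$ of $e$ is valid.* By Definition 3, each $u_i$ is the end of a link through $u$, so $D(u_i,u)<r$. Also $D(x,u)<2r$, since $xz$ and $zu$ are edges of $T|(X\cup\{x\})$. Thus all $D$-distances among $x,u_1,u_2,u_3$ are less than $3r<q$. By accuracy, all their $d$-distances are less than $3r+f/2<3q_0\le q$.

Any other edge of $t$ lies in a different branch from $e$ at some internal endpoint of $e$, and so misses that endpoint's vote. Hence $e$ is the unique winner. $\square$

**Theorem 2** *Given $d$, $\mathrm{INC}_c$ can be run in $O(n^2)$ time and space.*

*Proof* Prim's algorithm finds $S$ in $O(n^2)$ time, so it suffices to perform each insertion in $O(n)$ time. Representatives remain representatives as $t$ grows. Those of a new node are found by labeling its three branches and scanning $S$. Each query takes constant time. Two edges that meet at $u$ lie in the same branch at every other node, so the query at $u$ determines the difference between their vote totals. As in [9], one traversal of $t$ therefore gives all totals up to a common additive constant. $\square$

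**Theorem 3** (Hoeffding's inequality [10]) *If $Z$ is the average of $k$ independent random variables with values in $[-1,1]$, then $\Pr(|Z-\mathbb EZ|\ge\delta)\le2e^{-k\delta^2/2}$ for every $\delta>0$.*

**Theorem 4** *Fix $f,Q>0$ and $0<\epsilon<1$, and put $\delta=e^{-2Q}(1-e^{-f})$. Under the CFN model, if $k\ge2\delta^{-2}\ln(n^2/\epsilon)$, then $d$ is accurate up to $Q$ with probability at least $1-\epsilon$.*

*Proof* Apply Theorem 3 to $1-2H_{ij}$ and take a union bound over the $\binom n2$ pairs. Replacing a negative value of $1-2H_{ij}$ by zero only moves it closer to its mean. So with probability at least $1-\epsilon$,

$$|e^{-2d_{ij}}-e^{-2D_{ij}}|<\delta\quad\text{for all } i\ne j. \tag{2}$$

Now

$$|e^{-2d_{ij}}-e^{-2D_{ij}}|=e^{-2\min(d_{ij},D_{ij})}\left(1-e^{-2|d_{ij}-D_{ij}|}\right).$$

A pair with $\min(d_{ij},D_{ij})\le Q$ and $|d_{ij}-D_{ij}|\ge f/2$ would make the right side at least $\delta$, contrary to (2). $\square$

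**Theorem 5** *For every constant $c\ge3$, and in particular for $c=8$, $\mathrm{INC}_c$ is AFC under the CFN model and uses $O(n^2)$ time and space given the distances. It recovers any tree in $CFN_{f,g}$ with probability at least $1-\epsilon$ whenever*

$$k\ \ge\ \frac{2e^{c(4g+2f)}}{(1-e^{-f})^2}\;n^{8cg/\ln2}\,\ln\frac{n^2}{\epsilon}.$$

*Proof* Put $L=g(2\log_2n+1)$. Assign to each node of $T$ the leaf reached by always descending to a child with the fewest leaves below it. This takes at most $\log_2n$ steps, so adjacent nodes are assigned leaves at distance at most $L$. Since $T$ is connected and each leaf is assigned to itself, $TG(D,L)$ is connected.

Put $Q=c(L+f/2)$. The stated bound on $k$ is that of Theorem 4, so with probability at least $1-\epsilon$ the matrix $d$ is accurate up to $Q$. In that event $TG(d,L+f/2)$ is connected. Hence $q_0\le L+f/2$, since otherwise a heaviest edge of $S$ could be exchanged for a lighter one. Thus $q\le Q$, and Theorem 1 shows that the output is $T$. Theorem 2 gives the time and space. $\square$

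This completes the proof of the main theorem. The constant 3 in it is best possible.

**Theorem 6** *For each $0<c<3$ there is a four-taxon CFN model tree that $\mathrm{INC}_c$ recovers with probability tending to $1/3$ as $k\to\infty$.*

*Proof* Choose $\eta>0$ with $c(1+2\eta)<3$. Take the tree $12|34$, with weight $\eta$ on the edges to taxa 2 and 3 and weight 1 on the other three edges, and root it at the midpoint of its internal edge. Then $D_{12},D_{23},D_{34}\le1+2\eta$ and $D_{14}=3$. Since $d\to D$ in probability, with probability tending to one we have

$$q\le c\max(d_{12},d_{23},d_{34})<d_{14}.$$

The only query is then invalid, and the last taxon is attached to one of three edges at random. $\square$

**Remark** The deterministic statement in [9, Theorem 2] requires only the *internal* edges to have weight at least $f$, and assumes $q_0\ge f/2$. Our proof covers this setting for every $c\ge7$, without the assumption on $q_0$. Take $r=q_0+f/2$, so that (1) still holds. Applying (1) to an internal edge of $T$ gives $f<r$, that is, $f<2q_0$. Hence $3r+f/2=3q_0+2f<7q_0\le q$, and the rest of the proof is unchanged.

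## INC with constraint trees

### Constrained INC

Constrained INC [9] also receives binary *constraint trees* on disjoint sets of taxa. An edge of $t$ is *eligible* for $x$ if attaching $x$ there keeps $t$ in agreement with every constraint tree on their common taxa. The algorithm chooses an eligible edge with the most votes.

The eligible edges can be found in $O(n)$ time. Suppose $x$ belongs to the constraint tree $\tau$, and let $A$ be the set of taxa of $\tau$ already inserted. If $x$ is unconstrained or $|A|\le2$, every edge is eligible. Otherwise the neighbor of $x$ in $\tau|(A\cup\{x\})$ divides $A$ into two parts, which span disjoint subtrees of $t$. The eligible edges are those of the path joining these subtrees and those of the branches hanging from its interior nodes.

The eligible edges thus form a subtree. Any node not internal to this subtree treats all of them alike, so confining the vote to the subtree, as in [9], gives the same winner.

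### INC-NJ

INC-NJ greedily partitions the taxa into cliques of $TG(d,q)$ of size $O(\sqrt n)$ and uses the neighbor joining (NJ) trees [11] of the cliques as constraint trees. NJ takes $O(s^3)$ time on $s$ taxa. Like [9], we rely on Atteson's guarantee for this subroutine.

**Theorem 7** (From [12]) *Let $D$ be the path metric of a binary tree whose edges all have weight at least $f$. If $|d_{ij}-D_{ij}|<f/2$ for all pairs of taxa, then NJ returns that tree on input $d$.*

**Theorem 8** *For every constant $c\ge3$, the conclusions of Theorem 5 also hold for INC-NJ.*

*Proof* On the event in the proof of Theorem 5, $d$ is accurate up to $q$. By Theorem 7, every constraint tree then agrees with $T$. So the unique winner $e$ in the proof of Theorem 1 is always eligible, and the output is $T$.

Growing a clique of size $s=O(\sqrt n)$ by one pass through the remaining taxa costs $O(ns)$, and running NJ on it costs $O(s^3)=O(ns)$. The sizes sum to $n$, and each insertion still costs $O(n)$. $\square$

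## Extension to the GTR model

Fix a positive probability distribution $\pi$ on $m$ states. In the GTR model the root state has distribution $\pi$, and edge $e$ has transition matrix $M(e)=\exp(\lambda_eR)$, where $\lambda_e>0$ and the rate matrix $R$ is reversible with respect to $\pi$. The class $GTR_{f,g}$ requires $f\le-\ln\det M(e)\le g$ on every edge, and AFC is defined as before.

The polynomial may depend on $\pi$. No method can avoid this, because the data are constant with probability tending to one as $\pi$ concentrates on a single state.

Let $F_{ij}$ be the $m\times m$ matrix of joint state probabilities at taxa $i$ and $j$, and let $\hat F_{ij}$ be the matrix of observed frequencies. For $i\neq j$ we use the log-det distances [13]

$$D_{ij}=-\tfrac12\ln\det F_{ij},\qquad d_{ij}=-\tfrac12\ln\det\hat F_{ij},$$

with $d_{ij}=\infty$ if $\det\hat F_{ij}\le0$. These are half the distances used in [9], a scaling that affects neither INC nor NJ.

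**Theorem 9** *For every constant $c\ge3$ and every fixed $\pi$, $\mathrm{INC}_c$ and INC-NJ are AFC under the GTR model and use $O(n^2)$ time and space given the distances.*

*Proof* By reversibility, $F_{ij}$ is $\mathrm{diag}(\pi)$ times the product of the $M(e)$ along the path from $i$ to $j$. Put $\kappa=-\sum_a\ln\pi_a$. Then $D$ is the path metric for the weights $-\frac12\ln\det M(e)$, with $\kappa/4$ added to each edge at a leaf. All these weights are at least $f/2$. The assignment of leaves in the proof of Theorem 5 shows that $TG(D,L)$ is connected for $L=\frac12\bigl(\kappa+g(2\log_2n+1)\bigr)$.

With this $L$, and with $f/2$ in place of $f$, the earlier proofs apply as soon as we have (2). The absolute value of a determinant is at most the product of the $\ell_1$ norms of its rows, and the rows of $F_{ij}$ and $\hat F_{ij}$ have norm at most 1. Replacing rows one at a time therefore gives

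$$|\det\hat F_{ij}-\det F_{ij}|\le\sum_{a,b}|\hat F_{ij}(a,b)-F_{ij}(a,b)|.$$

Suppose $k\ge2m^4\delta^{-2}\ln(m^2n^2/\epsilon)$. By Theorem 3 and a union bound, with probability at least $1-\epsilon$ every summand, for every pair, is less than $\delta/m^2$. This gives (2). Since $L=O(\log n)$, the required $k$ is bounded by a polynomial in $n$. $\square$

## Discussion

Much of the proof has earlier sources. The induction, the role of the two endpoints of the correct edge, and the linear-time vote count come from [9]. That paper builds on [4, 5] and on the node queries of Brown and Truszkowski [14]. A cut argument like the one following (1) appears in Daskalakis, Mossel and Roch [7, Proposition 2]. The logarithmic depth bound goes back to [1], and Choi et al. [15] relate minimum spanning trees to model trees by assigning nearby leaves to internal nodes. Statements like Theorem 4 are known from [1, 2, 6], and a uniform bound on correlations such as (2) is a common starting point in latent tree learning (see, for example, [16]). Our contribution is the shorter route through (1) and (2), together with the exact constant.

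Zhang, Rao and Warnow expected that their constant 8 could be lowered. Theorems 5 and 6 show that $\mathrm{INC}_c$ is AFC under the CFN model exactly when $c\ge3$. Passing from 8 to 3 multiplies the exponent of $n$ in our sequence length bound by $3/8$, though we do not claim that this exponent is optimal. Unconstrained INC has been inaccurate in simulations [17], and whether the smaller threshold helps in practice remains to be tested.
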